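\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}

\title{Exact Minimax Risk of Best Subset Rank Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this paper we determine, with exact leading constants, how well one can compete with the best rank predictor that uses $s$ out of $p$ covariates. Let $L=s\ln(ep/s)$, and suppose that $p/s\to\infty$ and $L/n\to0$. The minimax excess risk over all distributions is asymptotic to $\sqrt{2L/(3n)}$, and the $\ell_0$-constrained maximum rank correlation estimator attains it. In the generalized regression model the risk is smaller by a factor of $\sqrt3$, and in the binary choice model by a factor of $2$. We also find the optimal tail bound. At confidence $1-e^{-u}$, $1\le u=o(n)$, it is $\sqrt{2/(3n)}\,(\sqrt L+\sqrt u)$ over all distributions. A hedged predictor attains this bound, while the maximum rank correlation estimator in general does not. All upper bounds are non-asymptotic.
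\end{abstract}

\section{Introduction}

In this paper we find the exact worst-case performance of best subset rank prediction. The predictor of Shin and Todorov (2021) maximizes the rank correlation between an outcome and a linear index that uses at most $s$ of $p$ candidate covariates. It is a sparse version of the maximum rank correlation (MRC) estimator, which Han (1987) designed for the generalized regression model
\begin{equation}\label{eq:han}
y=D\circ F(x_1+x_{-1}^\top\beta_0,\varepsilon).
\end{equation}
Here $D$ is nondecreasing, $F$ is strictly increasing in both arguments, and $\varepsilon$ is independent of $x$. Let $U_n$ be the amount by which the predictor's probability of ranking a new pair correctly falls short of that of the best sparse index. Without assuming \eqref{eq:han}, Theorem 1 of Shin and Todorov (2021) states that
\begin{equation}\label{eq:ST}
\Pr\Big(U_n>4\sqrt{D_\sigma r_n/n}\Big)\le e^{-2\sigma r_n},\qquad r_n=s\ln(p\vee n)\vee1,
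\end{equation}
for an unspecified constant $D_\sigma$, under two side conditions on $(n,p,s)$.

General theory already improves the order of \eqref{eq:ST}. The VC bound for ranking in Cl\'emen\c con, Lugosi and Vayatis (2008, Section 3) and the VC dimension of sparse half-spaces in Abramovich and Grinshtein (2019, Lemma 1) give a bound $C\sqrt{(L+u)/n}$ at confidence $1-e^{-u}$, where $L=s\ln(ep/s)$. This is the best distribution-free bound we know of. It does not reveal how large the risk actually is, whether another method can beat MRC, or what misspecification of \eqref{eq:han} costs.

We make two contributions. First, we show that the minimax risk is asymptotic to $\sqrt{2vL/n}$, where
\[
v=\begin{cases}
1/3&\text{over all distributions},\\
1/9&\text{in the model \eqref{eq:han}},\\
(1-K^{-2})/9&\text{in the model \eqref{eq:han} with at most $K$ outcome values}.
\end{cases}
\]
The predictor of Shin and Todorov attains the first two values, and its symmetrized version attains all three. The lower bound also covers predictors that are neither sparse nor linear. Second, we show that the best possible bound at confidence $1-e^{-u}$ is asymptotic to $\sqrt{2v/n}\,(\sqrt L+\sqrt u)$. When $L\sim r_n$, the smallest constant that any predictor can achieve in \eqref{eq:ST} is therefore $D_\sigma=(1+\sqrt{2\sigma})^2/24$ in the limit. We construct a predictor that achieves it, and we prove that MRC does not when $\sigma>1/2$.

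Several earlier papers are related. Chen and Lee (2018) prove the counterpart of \eqref{eq:ST} for binary prediction, together with rate optimality under a margin condition when $s$ is fixed. Cl\'emen\c con et al.\ (2008) obtain faster ranking rates under noise conditions, and Fan, Han, Li and Zhou (2020) study MRC in increasing dimension under smoothness and curvature conditions. We impose no such conditions. Kontorovich and Pinelis (2019) find an exact minimax constant in agnostic classification, for the class of all classifiers on a finite set. We are not aware of an earlier exact constant for sparse rank prediction. Our use of the Hoeffding decomposition follows Sherman (1993) and Cl\'emen\c con et al.\ (2008). The main new ingredients are the variance bounds in Lemmas \ref{lm:third}, \ref{lm:han} and \ref{lm:spread}, and the designs that match them.

Section 2 treats the expected risk and Section 3 the tail probability. Section 4 concludes. All proofs are in Appendix A.

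\section{Exact Risk of Best Subset Rank Prediction}

In this section we give matching upper and lower bounds for the risk. Let $w_i=(y_i,x_i)$, $i=1,\ldots,n$, be i.i.d.\ with law $P$, where $x=(x_1,x_{-1})\in\mathbb R\times\mathbb R^p$. A prime on a random variable denotes an independent copy. Throughout, $n\ge3$, $p\ge2$, $1\le s\le p$, and $C$ is a universal constant that may change from line to line. Put
\[
L:=s\ln(ep/s),\qquad \rho_n:=\sqrt{s/n}+L/n.
\]

A \emph{rule} is a measurable function $R(x,x')\in[0,1]$, the probability with which we predict $y>y'$. Its success probability is $S(R):=Ef_R(w,w')$, where
\[
f_R(w,w'):=1\{y>y'\}R(x,x')+1\{y\le y'\}\big(1-R(x,x')\big).
\]
Let $\cB_s:=\{\beta\in\mathbb R^p:\|\beta\|_0\le s\}$, $t_\beta(x):=x_1+x_{-1}^\top\beta$ and $R_\beta(x,x'):=1\{t_\beta(x)>t_\beta(x')\}$. We write $\beta$ for $R_\beta$ in arguments and subscripts. The excess risk of a rule is
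\[
U(R):=S_s^*-S(R),\qquad S_s^*:=\sup_{\beta\in\cB_s}S(\beta).
\]
Consider the sample criteria
\[
S_n(R):=\frac2{n(n-1)}\sum_{i<j}f_R(w_i,w_j),\qquad
\bar S_n(R):=\frac1{n(n-1)}\sum_{i\ne j}f_R(w_i,w_j),
\]
and let $\hat\beta$ and $\bar\beta$ be any measurable maximizers of $S_n$ and $\bar S_n$ over $\cB_s$. Then $\hat\beta$ is the estimator of Shin and Todorov (2021), and $U_n=U(\hat\beta)$. The two criteria differ only on pairs with a tie in the outcome or the index. Their mixed integer formulation applies to $\bar\beta$ once the sum is extended to $i\ne j$.

Let $\cP$ be the class of all laws of $w$. For $K\in\{2,3,\ldots,\infty\}$, let $\cG_K$ be the class of laws such that
\begin{itemize}
\item[(G1)] the model \eqref{eq:han} holds for some $\beta_0\in\cB_s$;
\item[(G2)] $y$ takes at most $K$ values (no restriction if $K=\infty$);
\item[(G3)] $t_\beta(x)$ has no atoms, for each $\beta\in\cB_s$.
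\end{itemize}
Condition (G3) holds under the usual assumption that $x_1$ is continuously distributed given $x_{-1}$. From now on $\cC$ is one of these classes and $v=v(\cC)$, where
\[
v(\cP):=\frac13,\qquad v(\cG_K):=\frac{1-K^{-2}}9.
\]

\begin{theorem}\label{thm:upper}
For every $P\in\cC$ and $u\ge1$,
\begin{equation}\label{eq:upper}
\Pr\left(U(\bar\beta)>\sqrt{\frac{2vL}n}+C\Big(\rho_n+\sqrt{\frac un}\Big)\right)\le e^{-u}.
\end{equation}
Hence $EU(\bar\beta)\le\sqrt{2vL/n}+C\rho_n$. If $\cC$ is $\cP$ or $\cG_\infty$, both bounds also hold for $\hat\beta$.
\end{theorem}

Since $L\le2r_n$ and $U\le1$, the choice $u=2\sigma r_n\vee1$ gives \eqref{eq:ST} with no side conditions.

The value $1/3$ does not come from a bound on the variance of Kendall's statistic. The classical bound of Daniels and Kendall (1947) corresponds to $v=1/2$. Moreover, $n\operatorname{Var}(S_n(\beta))\to27/64>1/3$ if the index reverses the order of the lowest three quarters of a continuous outcome and is otherwise correct. We show instead that the influence function of any index is the sum of two terms. One depends only on the rank of the outcome and ranges over a class whose complexity is free of $s$ and $p$. The other is dominated by a uniform random variable on $[0,1]$, and it alone contributes to the leading term.

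We turn to the lower bound. A \emph{predictor} $\hat R$ is any measurable map from samples to rules. If $\cC=\cG_K$ with $K<\infty$, we require $\hat R(x,x')+\hat R(x',x)=1$ for almost every pair. Otherwise $S$ would reward the prediction of ties, for instance by $R\equiv0$. Under (G3), every predictor constructed in this paper meets the requirement. Let
\[
s_0:=\min\{s,\lfloor p/2\rfloor\},\qquad m:=\lfloor p/s_0\rfloor\ge2,\qquad L_0:=s_0\ln m.
\]

\begin{theorem}\label{thm:lower}
For every predictor $\hat R$ and every $\delta\in(0,1/2]$,
\[
\sup_{P\in\cC}EU(\hat R)\ge(1-\delta)\big(1-m^{-\delta^2/2}\big)\sqrt{\frac{2vL_0}{n+2L_0/v}}.
\]
\end{theorem}

We always have $L_0\ge L/C$. Taking $\delta=1/2$ shows that the minimax risk has order $\min\{1,\sqrt{L/n}\}$ for all $(n,p,s)$. If $p/s\to\infty$ and $L/n\to0$, then $L_0\sim L$ and $\rho_n=o(\sqrt{L/n})$. Letting $\delta\to0$ slowly, we obtain
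\begin{equation}\label{eq:exact}
\inf_{\hat R}\sup_{P\in\cC}EU(\hat R)\ \sim\ \sup_{P\in\cC}EU(\bar\beta)\ \sim\ \sqrt{\frac{2v\,s\ln(p/s)}n}.
\end{equation}
Thus $\bar\beta$ is asymptotically exactly minimax over all the classes at once, and so is $\hat\beta$ over $\cP$ and $\cG_\infty$. The subset size may be fixed or may diverge, and $p$ may be smaller or much larger than $n$.

\section{Optimal Tail Probability}

In this section we let $u$ be comparable to $L$ or larger, as it is in \eqref{eq:ST}. In this range it is costly to commit to one index when a very different index fits almost as well. We therefore mix over the near-maximizers.

Define the kernel and its estimated projection by
\[
\bar k_R(w,w'):=f_R(w,w')+f_R(w',w)-1,\qquad \hat\phi_R(i):=\frac1{n-1}\sum_{j\ne i}\bar k_R(w_i,w_j),
\]
and write $\|\hat\phi\|_n^2:=n^{-1}\sum_i\hat\phi(i)^2$. A finitely supported probability $\pi$ on $\cB_s$ defines the \emph{mixture} $R_\pi:=\sum_\beta\pi_\beta R_\beta$. Let $\cE$ be the class of rules
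\begin{equation}\label{eq:splice}
\frac{h(x)+h(x')}2R_{\beta_1}(x,x')+\Big(1-\frac{h(x)+h(x')}2\Big)R_{\beta_2}(x,x'),\qquad h(x)=1\{t_\gamma(x)>c\},
\end{equation}
with $\beta_1,\beta_2,\gamma\in\cB_s$ and $c\in\mathbb R$. It contains every $R_\beta$ with $\beta\in\cB_s$. Given $u\ge1$, set
\[
\eta:=C_0\sqrt{(L+u)/n},\qquad\lambda:=\sqrt{2u/(vn)},
\]
where $C_0\ge1$ is a sufficiently large universal constant. The \emph{hedged predictor} $\hat R_u$ is defined in two steps.
\begin{enumerate}
\item Let $\tilde R$ maximize $\bar S_n$ over $\cE$. If $\bar S_n(\tilde R)>\bar S_n(\bar\beta)+2\eta$, return $\tilde R$.
\item Otherwise let $\hat\cA:=\{\beta\in\cB_s:\bar S_n(\beta)\ge\bar S_n(\bar\beta)-3\eta\}$. Return the mixture $R_\pi$, with $\pi$ supported on $\hat\cA$, that maximizes
\[
J(\pi):=\bar S_n(R_\pi)+\frac\lambda2\sum_\beta\pi_\beta\|\hat\phi_\beta-\hat\phi_{R_\pi}\|_n^2 .
\]
\end{enumerate}
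The maxima exist because the rules in $\cE$ have finitely many patterns on the sample. A criterion with a variance term of this kind, analyzed through its first-order condition, appears in the $Q$-aggregation method of Dai, Rigollet and Zhang (2012). Bousquet and Zhivotovskiy (2021) hedge between near-minimizers in classification.

\begin{theorem}\label{thm:hedge}
For every $P\in\cC$ and $u\ge1$,
\[
\Pr\left(U(\hat R_u)>\sqrt{\frac{2v}n}\big(\sqrt L+\sqrt u\big)+C\Big(\rho_n+\frac un\Big)\right)\le e^{-u}.
\]
\end{theorem}

\begin{theorem}\label{thm:tail}
Let $p$, $s$ and $u\ge1$ depend on $n$, with $p/s\to\infty$ and $(L+u)/n\to0$. Fix $c\in(0,1)$. The following hold for all large $n$.
\begin{itemize}
\item[(i)] Every predictor satisfies
\[
\sup_{P\in\cC}\Pr\Big(U(\hat R)>c\sqrt{2v/n}\,\big(\sqrt L+\sqrt u\big)\Big)>e^{-u}.
\]
\item[(ii)] If also $u\to\infty$, then $\sup_{P\in\cP}\Pr\big(U(\hat\beta)>2c\sqrt{2u/(3n)}\big)>e^{-u}$, and likewise for $\bar\beta$.
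\end{itemize}
\end{theorem}

Theorems \ref{thm:hedge} and \ref{thm:tail}(i) show that the minimax $(1-e^{-u})$-quantile of the excess risk is asymptotic to $\sqrt{2v/n}\,(\sqrt L+\sqrt u)$. By part (ii), MRC misses this value over $\cP$ whenever $\liminf u/L>1$. To compare with \eqref{eq:ST}, suppose that $p\ge n$, $\ln s=o(\ln p)$ and $r_n=o(n)$, so that $L\sim r_n$. With $u=2\sigma r_n$ the optimal constant satisfies $4\sqrt{D_\sigma}=\sqrt{2/3}\,(1+\sqrt{2\sigma})$, which is the value stated in the introduction.

\section{Conclusion}

We have found the exact asymptotic minimax risk and the exact minimax quantiles of best subset rank prediction. In expectation, no method improves on the symmetrized $\ell_0$-constrained MRC estimator to first order, and dropping the generalized regression model costs a factor of $\sqrt3$. Far in the tail, hedging is strictly better than MRC. The hedged predictor is a theoretical benchmark, and we do not claim that it can be computed efficiently. When $s/p$ or $L/n$ does not vanish, our results give the order of the risk but leave the constant open.

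\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abramovich, F. and V. Grinshtein (2019). High-dimensional classification by sparse logistic regression. \emph{IEEE Transactions on Information Theory} 65.
\item Arimoto, S. (1973). On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Transactions on Information Theory} 19.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Acad. Sci. Paris, Ser. I} 334.
\item Bousquet, O. and N. Zhivotovskiy (2021). Fast classification rates without standard margin assumptions. \emph{Information and Inference} 10.
\item Chen, L.-Y. and S. Lee (2018). Best subset binary prediction. \emph{Journal of Econometrics} 206.
\item Cl\'emen\c con, S., G. Lugosi and N. Vayatis (2008). Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics} 36.
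\item Dai, D., P. Rigollet and T. Zhang (2012). Deviation optimal learning using greedy $Q$-aggregation. \emph{Annals of Statistics} 40.
\item Daniels, H. E. and M. G. Kendall (1947). The significance of rank correlations where parental correlation exists. \emph{Biometrika} 34.
\item de la Pe\~na, V. H. and E. Gin\'e (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Fan, Y., F. Han, W. Li and X.-H. Zhou (2020). On rank estimators in increasing dimensions. \emph{Journal of Econometrics} 214.
\item Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{Journal of Econometrics} 35.
\item Kontorovich, A. and I. Pinelis (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. \emph{Annals of Statistics} 47.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference} 139.
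\item Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. \emph{Econometrica} 61.
\item Shin, Y. and Z. Todorov (2021). Exact computation of maximum rank correlation estimator. \emph{Econometrics Journal} 24. arXiv:2009.03844.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\section*{Appendix A: Proofs of Theorems 1--4}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}

We begin with notation and six lemmas, and then prove the theorems. Write $P_n$ for the empirical measure and $\|\cdot\|$ for the $L_2(P)$ norm. Let $\cA_\delta:=\{\beta\in\cB_s:U(\beta)\le\delta\}$, and fix $\beta^*\in\cA_{1/n}$. We use three standard facts.

\begin{itemize}
\item[(F1)] A class of binary functions of VC dimension at most $d$, $d\ge1$, has $L_2$ covering numbers $N(r)$ with $\ln N(r)\le Cd\ln(2/r)$ for $0<r\le1$, under every probability measure. It also satisfies $E\sup_f|(P_n-P)f|\le C\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1).
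\item[(F2)] For such a class of kernels of order two or three, and $u\ge1$, all the U-statistics are within $C\sqrt{(d+u)/n}$ of their means with probability at least $1-e^{-u}$. This follows from (F1), Hoeffding's representation by averages over disjoint blocks, and the bounded differences inequality (see Cl\'emen\c con et al., 2008, Section 3).
\item[(F3)] Let $Z=\sup_gP_ng$ over a class with $Pg=0$, $|g|\le H$ and $Pg^2\le\varsigma^2$. With probability at least $1-e^{-u}$,
\[
Z\le EZ+\sqrt{2u(\varsigma^2+2H\,EZ)/n}+Hu/(3n)
\]
(Bousquet, 2002).\footnote{Our classes are indexed by Euclidean parameters in a jointly Borel way, so the suprema are universally measurable. Bousquet assumes a countable class, which is no restriction if $P$ has finite support. Our classes and their squares are bounded Glivenko--Cantelli classes. The general case therefore follows by applying the inequality to the empirical law of $N$ auxiliary observations and letting $N\to\infty$.}
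\end{itemize}
Each binary class below is a fixed Boolean combination of a bounded number of fixed sets, threshold sets, and half-spaces indexed by $\cB_s$ and an intercept. By Sauer's lemma its VC dimension is at most $Cs$ when the supports of the coefficient vectors are fixed. It is at most $CL$ when they vary, since $\binom ps\le e^L$ and $s\le L$.

\paragraph{Ties.} The kernel of $S_n$ is not symmetric when there are ties, so we first represent $S_n$ as a symmetric U-statistic. Let $z=(w,\xi)$, where $\xi$ is independent and uniform on $[0,1]$. Let $a(z,z')=1$ if $(y,\xi)$ exceeds $(y',\xi')$ lexicographically, and $a(z,z')=-1$ otherwise. Define $b_\beta(z,z')$ in the same way from $(t_\beta(x),\xi)$, and put $k_\beta:=ab_\beta$. This kernel is symmetric on $\{\xi\ne\xi'\}$, and
\[
k_\beta(z,z')=2f_\beta(w,w')-1\quad\text{if }\xi<\xi'.
\]
Sorting an i.i.d.\ sample $z_1,\ldots,z_n$ by $\xi$ leaves its $w$-components i.i.d.\ with law $P$. Taking the sorted sample as the data, we may assume that $2S_n(\beta)-1$ is the U-statistic with kernel $k_\beta$, simultaneously for all $\beta$. Also, $2\bar S_n(R)-1$ is the U-statistic with kernel $\bar k_R$, and $\bar k_\beta=E[k_\beta\mid w,w']$. Define
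\[
\phi_\beta(z):=E[k_\beta(z,z')\mid z],\qquad\bar\phi_R(w):=E[\bar k_R(w,w')\mid w].
\]
Then $\bar\phi_\beta=E[\phi_\beta\mid w]$. The quantities $S$, $\bar S_n$, $\bar\phi_R$ and $\hat\phi_R$ are affine in $R$.

The first lemma is a standard bound for degenerate U-processes (see de la Pe\~na and Gin\'e, 1999, Chapter 5). We include a proof to display the dependence on $L$.

\begin{lemma}\label{lm:deg}
For $u\ge1$, with probability at least $1-e^{-u}$,
\[
\sup_{\beta\in\cB_s}\big|S_n(\beta)-S(\beta)-(P_n-P)\phi_\beta\big|\le C(L+u)/n.
\]
The same holds for $\bar S_n$ and $\bar\phi_\beta$.
\end{lemma}

\begin{proof}
Let $h_\beta(z,z')=k_\beta(z,z')-\phi_\beta(z)-\phi_\beta(z')+P\phi_\beta$. The expression inside the absolute value is $\sum_{i\ne j}h_\beta(z_i,z_j)/(2n(n-1))$. The sum over $i\ne j$ is four times the average, over all $I\subset\{1,\ldots,n\}$, of the sum over $i\in I$, $j\notin I$. Fix $I$ and symmetrize in each of the two independent groups. For $q\ge2$ and independent random signs $\epsilon_i$, this gives
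\[
\Big\|\sup_\beta\Big|\sum_{i\ne j}h_\beta(z_i,z_j)\Big|\Big\|_q\le16\max_I\Big\|\sup_\beta\Big|\sum_{i\in I,\,j\notin I}\epsilon_i\epsilon_jk_\beta(z_i,z_j)\Big|\Big\|_q .
\]
Condition on the sample. Two applications of Khintchine's inequality, with Minkowski's inequality in between, give $\|\sum_{i\in I,j\notin I}c_{ij}\epsilon_i\epsilon_j\|_q\le q|c|_2$. Hence the maximum absolute value of $N$ such sums with $|c|_2\le r$ has $L_q$ norm at most $e(q+\ln N)r$.

By (F1), the finitely many arrays $(k_\beta(z_i,z_j))$ have a Euclidean $n2^{-l}$-net of log-cardinality at most $CL(l+1)$ for each $l\ge0$. Chaining bounds the right side of the display by
\[
C\sum_{l\ge0}n2^{-l}\big(q+L(l+1)\big)\le Cn(q+L).
\]
Apply Markov's inequality with $q=u\vee2$. The kernels $\bar k_\beta$ satisfy the same entropy bound, so the argument covers them too.
\end{proof}

Define the centered ranks $V:=E[a(z,z')\mid z]$ and $T_\beta:=E[b_\beta(z,z')\mid z]$. They are rescaled distributional transforms, so they are uniform on $[-1,1]$ (R\"uschendorf, 2009). They are also monotone in the respective lexicographic orders. Hence, for each $z$ and almost every $z'$,
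\[
a(z,z')=\sgn(V-V'),\qquad b_\beta(z,z')=\sgn(T_\beta-T_\beta').
\]

\begin{lemma}\label{lm:third}
Let $\mu_\beta(z):=-E[a(z,z')\sgn(T'_\beta)\mid z]$ and $\nu_\beta(z):=-E[b_\beta(z,z')\sgn(V')\mid z]$. For every $P$ and $\beta$,
\[
\|\phi_\beta-\mu_\beta\|^2\le1/3,\qquad\|\phi_\beta-\nu_\beta\|^2\le1/3.
\]
\end{lemma}

\begin{proof}
The signs of $T_\beta-T'_\beta$ and $-T'_\beta$ differ only when $T'_\beta$ lies between $0$ and $T_\beta$. Given $z$, this has probability $|T_\beta|/2$. Thus $|\phi_\beta-\mu_\beta|\le|T_\beta|$, and $ET_\beta^2=1/3$. In the same way, $|\phi_\beta-\nu_\beta|\le|V|$.
\end{proof}

We also need the classical tie correction: for any real random variable $Y$,
\begin{equation}\label{eq:tie}
E\big(E[\sgn(Y-Y')\mid Y]\big)^2=\frac13\Big(1-\sum_c\Pr(Y=c)^3\Big).
\end{equation}
Indeed, the inner expectation is the conditional mean of the uniform centered rank given $Y$. On an atom of mass $r$ that rank has conditional variance $r^2/3$.

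\begin{lemma}\label{lm:han}
Let $P\in\cG_K$. There is a function $d$, with $|d|\le2$, such that
\[
\|\bar\phi_\beta-d\|^2\le v(\cG_K)+12U(\beta)\quad\text{for all }\beta\in\cB_s.
\]
The same statement holds with $\phi_\beta$ and $1/9$ in place of $\bar\phi_\beta$ and $v(\cG_K)$.
\end{lemma}

\begin{proof}
By (G3) we may take $b_\beta=\sgn(t_\beta(x)-t_\beta(x'))$. Then $T_\beta$ is a function of $x$, and $\bar\phi_\beta=E[b_\beta\sgn(y-y')\mid w]$. Let $A_x(c):=E[\sgn(c-y)\mid x]$. We have
\[
\bar\phi_\beta=A_x(y)T_\beta+d_\beta,\qquad d_\beta(w):=E\big[b_\beta\,\{A_{x'}(y)-A_x(y)\}\mid w\big].
\]
By (G1), $A_x(c)$ is a nonincreasing function of $t_{\beta_0}(x)$. Therefore
\[
d:=d_{\beta_0}=E\big[\,|A_{x'}(y)-A_x(y)|\;\big|\;w\big],
\]
and $r_\beta:=d-d_\beta$ takes values in $[0,4]$. Since $E[A_x(y)\mid x]=0$, we have $Pd_\beta=2S(\beta)-1$, and so $Pr_\beta\le2U(\beta)$. By \eqref{eq:tie} and (G2), $E[A_x(y)^2\mid x]\le(1-K^{-2})/3$. The first claim follows on taking expectations in
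\[
(\bar\phi_\beta-d)^2=\big(A_x(y)T_\beta-r_\beta\big)^2\le A_x(y)^2T_\beta^2+6r_\beta .
\]
For the second claim, repeat the argument with $V$ in place of $y$ and $K=\infty$. The monotonicity of $A_x$ is preserved, because $V$ is nondecreasing in $y$ for each $\xi$ and $\xi$ is independent of $w$.
\end{proof}

\begin{lemma}\label{lm:linear}
For $P\in\cC$ and $\delta>0$,
\[
E\sup_{\beta\in\cA_\delta}(P_n-P)\bar\phi_\beta\le\sqrt{2(v+12\delta)L/n}+C\rho_n .
\]
If $\cC$ is $\cP$ or $\cG_\infty$, the same holds for $\phi_\beta$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$, since $\cA_1=\cB_s$. Write $\bar\phi_\beta=\psi_\beta+m_\beta$, where $m_\beta=E[\mu_\beta\mid w]$ if $\cC=\cP$ and $m_\beta=d$ otherwise. For $\phi_\beta$, use $\mu_\beta$ or the corresponding $d$. By Lemmas \ref{lm:third} and \ref{lm:han} and Jensen's inequality, $|\psi_\beta|\le3$ and $\|\psi_\beta\|^2\le v+12\delta$ on $\cA_\delta$.

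Every $\mu_\beta$ is an average of functions $\pm a(\cdot,z')$. These are threshold functions for a single linear order that does not depend on $\beta$. Hence (F1) and Jensen's inequality give
\begin{equation}\label{eq:common}
E\sup_{\beta\in\cB_s}|(P_n-P)m_\beta|\le C/\sqrt n .
\end{equation}
This bound is immediate when $m_\beta=d$.

For $M\subset\{1,\ldots,p\}$ with $|M|=s$, let $Z_M$ be the supremum of $(P_n-P)\psi_\beta$ over the $\beta\in\cA_\delta$ supported in $M$. We omit $M$ if there are none. The function $\phi_\beta$ is the average over $z'$ of $k_\beta(\cdot,z')$. For fixed $z'$ and $M$, the latter functions form a class of VC dimension at most $Cs$. So (F1), Jensen's inequality and \eqref{eq:common} give $EZ_M\le C\sqrt{s/n}$.

Apply (F3) at level $L+u$ to each of the at most $e^L$ sets $M$. For every $u>0$, with probability at least $1-e^{-u}$,
\[
\max_MZ_M\le\sqrt{2(v+12\delta)(L+u)/n}+C\big(\sqrt{s/n}+(L+u)/n\big).
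\]
Integrate this tail bound and add \eqref{eq:common}.
\end{proof}

The next lemma explains Step 1 of the hedged predictor. Either a rule in $\cE$ beats every sparse index, or the influence functions of the near-optimal indices have spread at most about $v$.

\begin{lemma}\label{lm:spread}
Let $P\in\cC$, and suppose that $\sup_{R\in\cE}S(R)\le S_s^*+\delta$. Then every $\pi$ supported on $\cA_\delta$ satisfies
\[
\sum_\beta\pi_\beta\|\bar\phi_\beta-\bar\phi_{R_\pi}\|^2\le v+24\delta .
\]
\end{lemma}

\begin{proof}
For $\cC=\cG_K$ this follows from Lemma \ref{lm:han}, because the mean minimizes the average squared distance. Let $\cC=\cP$. Take $\beta_1,\beta_2\in\cA_\delta$ and put $\Delta=\bar\phi_{\beta_1}-\bar\phi_{\beta_2}$. The weight in \eqref{eq:splice} is symmetric in $(x,x')$, so that rule has success probability $S(\beta_2)+P(h\Delta)/2$. Thus $P(h\Delta)\le4\delta$, and exchanging $\beta_1$ and $\beta_2$ gives $|P(h\Delta)|\le4\delta$. By taking limits in $c$, this also holds for $h=1\{t_\gamma\ge c\}$ and for $h=1$.

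Let $\bar\nu_\gamma=E[\nu_\gamma\mid w]$. Averaging $b_\gamma(z,z')$ over $\xi$ gives
\[
2\xi'\,1\{t_\gamma(x)>t_\gamma(x')\}+2(1-\xi')\,1\{t_\gamma(x)\ge t_\gamma(x')\}-1.
\]
Hence $|P(\bar\nu_\gamma\Delta)|\le12\delta$ for all $\gamma\in\cB_s$. With $\psi_\beta=\bar\phi_\beta-\bar\nu_\beta$, it follows that
\[
\|\psi_{\beta_1}-\psi_{\beta_2}\|^2\ge\|\Delta\|^2-2P\big[(\bar\nu_{\beta_1}-\bar\nu_{\beta_2})\Delta\big]\ge\|\Delta\|^2-48\delta .
\]
The sum in the lemma is half the average of $\|\Delta\|^2$ under $\pi\times\pi$. It is therefore at most $\sum_\beta\pi_\beta\|\psi_\beta\|^2+24\delta$. Finally, $\|\psi_\beta\|^2\le1/3$ by Lemma \ref{lm:third} and Jensen's inequality.
\end{proof}

\paragraph{Least favorable designs.} Under a reference law $P_0$, let $B$, $x_1$ and $(\zeta_1,\ldots,\zeta_m,y)$ be independent. Here $B$ is uniform on $\{1,\ldots,s_0\}$ and $x_1$ is uniform on $[-1,1]$. Label $s_0m$ of the $p$ covariates by pairs $(l,j)$, and let covariate $(l,j)$ equal $1\{B=l\}(\zeta_j-x_1)$. Set the others to zero. Then $x$ determines $(B,\zeta)$ almost surely. We use two laws for $(\zeta,y)$.
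\begin{itemize}
\item \emph{Design I, for $\cP$.} Let $r$ be uniform on $[0,1]$, and let $\epsilon_0,\ldots,\epsilon_m$ be independent random signs. Put $\zeta_j=r\epsilon_j$, $y=r\epsilon_0$ and $g_j=\zeta_j\sgn(y)$.
\item \emph{Design II, for $\cG_K$.} Let $\zeta_1,\ldots,\zeta_m,y$ be independent, with $\zeta_j$ uniform on $[-1,1]$. Let $y$ be uniform on $[-1,1]$ if $K=\infty$, and uniform on the midpoints of its $K$ equal subintervals otherwise. Put $g_j=\zeta_jy$. Note that $E_0y^2=3v$.
\end{itemize}
In both designs $g_j$ is symmetric, $|g_j|\le1$, $E_0[g_j\mid x]=0$, $E_0g_j^2=v$ and $E_0\zeta_j\zeta_k=1\{j=k\}/3$. For $|\theta|<1$ and $\alpha\in\{1,\ldots,m\}^{s_0}$, define
\[
dP_{\theta,\alpha}:=(1+\theta g_{\alpha_B})\,dP_0.
\]
The law of $x$ does not depend on $(\theta,\alpha)$. Let $\beta_\alpha\in\cB_s$ have ones in the positions $(l,\alpha_l)$ and zeros elsewhere. Its index is $t:=t_{\beta_\alpha}(x)=\zeta_{\alpha_B}$.

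We check that Design II lies in $\cG_K$ when $\theta>0$. For $K=\infty$, the pair $(t,y)$ has a Farlie--Gumbel--Morgenstern law, with
\[
\Pr(y\le c\mid x)=(1+c)/2-\theta t(1-c^2)/4,\qquad|c|<1 .
\]
This is strictly increasing in $c$ and strictly decreasing in $t$. So (G1) holds with $F$ the conditional quantile function. For $K<\infty$, let $D$ round to the nearest midpoint. This gives the required law because the conditional density is affine in $y$. Given $B$, any $t_\beta(x)$ is a combination of the independent continuous variables $x_1,\zeta_1,\ldots,\zeta_m$ with coefficients summing to one. Hence (G3) holds.

\begin{lemma}\label{lm:design}
There are functionals $G_\alpha(R)$, not depending on $\theta$, such that under $P_{\theta,\alpha}$ every rule allowed in Section 2 satisfies
\begin{equation}\label{eq:gain}
S(R)=\tfrac12+\theta G_\alpha(R),\qquad G_\alpha(\beta_\alpha)=v,\qquad U(R)\ge\theta\big(v-G_\alpha(R)\big).
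\end{equation}
Let $\delta\in(0,1/2]$ and $\theta_0:=(1-\delta)\sqrt{2L_0/(nv+2L_0)}$. If $\alpha$ is uniformly distributed and the sample is drawn from $P_{\theta_0,\alpha}$, then every predictor satisfies
\begin{equation}\label{eq:nogain}
E|G_\alpha(\hat R)|\le v\,m^{-\delta^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b_R(x,x')=R(x,x')-R(x',x)$. Then $\bar k_R=b_R\sgn(y-y')$ almost surely. When $K<\infty$, this uses $R(x,x')+R(x',x)=1$. Moreover,
\[
E[\sgn(y-y')\mid x,x']=\theta\big(t\,\omega(x,x')-t'\omega(x',x)\big),
\]
where $\omega=1\{r>r'\}$ in Design I and $\omega=3v$ in Design II. In Design I this holds because $\sgn(y-y')=\sgn(y)$ when $r>r'$. In Design II it follows by expanding $(1+\theta ty)(1+\theta t'y')$ and using $E_0[\sgn(y-y')\mid y]=y$.

The first identity in \eqref{eq:gain} therefore holds with
\[
G_\alpha(R)=E[q_R(x)\zeta_{\alpha_B}],\qquad q_R(x):=E[b_R(x,x')\omega(x,x')\mid x].
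\]
In both designs $q_{\beta_\alpha}=3vt$, which gives the rest of \eqref{eq:gain}.

We claim that $Eq_R^2\le3v^2$. In Design I this follows from $|q_R|\le r$. In Design II, $q_R=3vc$ with $c=E[b_R\mid x]$. Antisymmetry, the Cauchy--Schwarz inequality and \eqref{eq:tie} give
\[
Ec^2=\tfrac12E[b_R\,(c-c')]\le\tfrac12E|c-c'|=E[c\sgn(c-c')]\le(Ec^2/3)^{1/2}.
\]
So $Ec^2\le1/3$, and the claim follows. Put $\gamma_{lj}=E[q_R\zeta_j\mid B=l]$. Then $G_\alpha(R)=s_0^{-1}\sum_l\gamma_{l\alpha_l}$, and Bessel's inequality gives $s_0^{-1}\sum_{l,j}\gamma_{lj}^2\le v^2$.

The likelihood factors over the blocks. With $\Lambda_{lj}=\prod_{i:B_i=l}(1+\theta_0g_j(w_i))$, the posterior probability that $\alpha_l=j$ is $\varpi_{lj}=\Lambda_{lj}/\sum_k\Lambda_{lk}$. Take $R=\hat R$. By the Cauchy--Schwarz inequality and the symmetry between blocks,
\[
E|G_\alpha(\hat R)|\le E\,\frac1{s_0}\sum_{l,j}\varpi_{lj}|\gamma_{lj}|\le v\Big(E\sum_j\varpi_{1j}^2\Big)^{1/2}\le v\Big(E\max_j\varpi_{1j}\Big)^{1/2}.
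\]

We bound the last term by the method of Arimoto (1973). Under $P_0$ and given $B_1,\ldots,B_n$, the blocks are independent and each $\Lambda_{lj}$ has mean one. Hence, with $\tau=\delta/(1-\delta)\in(0,1]$,
\[
E\max_j\varpi_{1j}=\frac1mE_0\max_j\Lambda_{1j}\le\frac1m\big(mE_0\Lambda_{11}^{1+\tau}\big)^{1/(1+\tau)}.
\]
The odd moments of $g_1$ vanish, its even moments of positive order are at most $v$, and $|\binom{1+\tau}k|\le\binom{1+\tau}2$ for $k\ge2$. The binomial series gives
\[
E_0(1+\theta_0g_1)^{1+\tau}-1\le\frac{\tau(1+\tau)v\theta_0^2}{2(1-\theta_0^2)}\le\tau(1+\tau)(1-\delta)^2\frac{L_0}n .
\]
Each observation falls in the first block with probability $1/s_0$. So $\ln E_0\Lambda_{11}^{1+\tau}\le\tau(1+\tau)(1-\delta)^2\ln m$. It follows that $E\max_j\varpi_{1j}\le m^{-\delta+\delta(1-\delta)}=m^{-\delta^2}$, which proves \eqref{eq:nogain}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
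Since $U\le1$, we may assume $L+u\le n$. Because $\bar\beta$ maximizes $\bar S_n$,
\[
U(\bar\beta)\le1/n+(\bar S_n-S)(\bar\beta)-(\bar S_n-S)(\beta^*).
\]
Fix $\delta>0$. The variable $\sup_{\beta\in\cA_\delta}(P_n-P)(\bar\phi_\beta-\bar\phi_{\beta^*})$ changes by at most $4/n$ when one observation changes, and Lemma \ref{lm:linear} bounds its mean. Apply the bounded differences inequality and Lemma \ref{lm:deg}. Outside an event of probability at most $e^{-u}/2$,
\[
U(\bar\beta)\le\delta\quad\Longrightarrow\quad U(\bar\beta)\le\sqrt{2(v+12\delta)L/n}+C\big(\rho_n+\sqrt{u/n}\big).
\]
With $\delta=1$ this gives $U(\bar\beta)\le\delta_1:=C\sqrt{(L+u)/n}$. Now use it again with $\delta=\delta_1$. Since $v\ge1/12$,
\[
\sqrt{2(v+12\delta_1)L/n}\le\sqrt{2vL/n}+C(L+u)/n .
\]
As $u/n\le\sqrt{u/n}$, we obtain \eqref{eq:upper}. Integration gives the bound on the mean. For $\hat\beta$, use $S_n$ and $\phi_\beta$ throughout.
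\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
By \eqref{eq:gain} and \eqref{eq:nogain}, the risk under $P_{\theta_0,\alpha}$, averaged over $\alpha$, is at least $\theta_0v(1-m^{-\delta^2/2})$. This is the stated bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:hedge}}]
Again assume $L+u\le n$, and write $\rho=\rho_n+u/n$.

\emph{Uniform approximations.} If $C_0$ is large enough, then with probability at least $1-e^{-u}/2$,
\begin{equation}\label{eq:event1}
\sup_{R\in\cE}|\bar S_n(R)-S(R)|\le\eta,\qquad
\sup_{R_1,R_2}\Big|\|\hat\phi_{R_1}-\hat\phi_{R_2}\|_n^2-\|\bar\phi_{R_1}-\bar\phi_{R_2}\|^2\Big|\le\eta,
\end{equation}
where $R_1$ and $R_2$ range over all mixtures. The first bound follows from (F2), since each rule in $\cE$ is an average of two binary rules from classes of VC dimension at most $CL$.

For the second bound, bilinearity reduces the problem to the averages $n^{-1}\sum_i\hat\phi_\beta(i)\hat\phi_\gamma(i)$ with $\beta,\gamma\in\cB_s$. Each is within $C/n$ of the U-statistic with kernel $\bar k_\beta(w,w')\bar k_\gamma(w,w'')$, whose mean is $P(\bar\phi_\beta\bar\phi_\gamma)$. This kernel is a signed sum of nine binary kernels, so (F2) applies.

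\emph{A variance-sensitive bound.} We next show that, with probability at least $1-e^{-u}/2$, all mixtures $R$ over $\cA_{5\eta}$ satisfy
\begin{equation}\label{eq:event2}
(\bar S_n-S)(R)-(\bar S_n-S)(\beta^*)\le\sqrt{\frac{2vL}n}+\frac\lambda2\|\bar\phi_R-\bar\phi_{\beta^*}\|^2+\frac u{n\lambda}+C\rho .
\end{equation}
Let $N=\lceil u\rceil$. For $j=1,\ldots,N$, let $Z_j$ be the supremum of $(P_n-P)(\bar\phi_R-\bar\phi_{\beta^*})$ over those mixtures with $\|\bar\phi_R-\bar\phi_{\beta^*}\|^2\le4j/N$. By linearity and Lemma \ref{lm:linear},
\[
EZ_j\le\sqrt{2vL/n}+C\rho\le C\eta .
\]
Put $u_1=u+\ln(4N)$. We apply (F3) and the inequality $\sqrt{2ab}\le\lambda a/2+b/\lambda$. With probability at least $1-e^{-u}/4$, for all $j$,
\[
Z_j\le EZ_j+\frac\lambda2\Big(\frac{4j}N+8EZ_j\Big)+\frac{u_1}{n\lambda}+\frac{4u_1}{3n}.
\]
For a given $R$, the smallest admissible $j$ satisfies $4j/N\le\|\bar\phi_R-\bar\phi_{\beta^*}\|^2+4/u$. The terms $\lambda/u$ and $\ln(4N)/(n\lambda)$ are at most $C/\sqrt n$, while $\lambda\eta$ and $u_1/n$ are at most $C(L+u)/n$. Lemma \ref{lm:deg} extends to mixtures by linearity. Applying it at level $u+\ln4$ proves \eqref{eq:event2}.

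\emph{Conclusion.} Suppose that \eqref{eq:event1} and \eqref{eq:event2} hold. Then $|\bar S_n(\bar\beta)-S_s^*|\le\eta$. If Step 1 returns $\tilde R$, then $S(\tilde R)>\bar S_n(\bar\beta)+\eta\ge S_s^*$, so $U(\hat R_u)<0$. Otherwise \eqref{eq:event1} gives
\[
\sup_{R\in\cE}S(R)\le S_s^*+4\eta,\qquad\beta^*\in\hat\cA\subset\cA_{5\eta}.
\]
Let $\pi$ be the maximizer in Step 2. Lemma \ref{lm:spread} with $\delta=5\eta$ and \eqref{eq:event1} give
\[
J(\pi)\le\bar S_n(R_\pi)+\frac\lambda2(v+121\eta).
\]
If we scale $\pi$ by $1-\kappa$ and add mass $\kappa$ at $\beta^*$, the criterion becomes
\[
(1-\kappa)J(\pi)+\kappa\bar S_n(\beta^*)+\frac\lambda2\kappa(1-\kappa)\|\hat\phi_{\beta^*}-\hat\phi_{R_\pi}\|_n^2 .
\]
This is at most $J(\pi)$. Letting $\kappa\downarrow0$ shows that $\bar S_n(\beta^*)+\frac\lambda2\|\hat\phi_{\beta^*}-\hat\phi_{R_\pi}\|_n^2\le J(\pi)$. Using \eqref{eq:event1} once more,
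\[
\bar S_n(\beta^*)-\bar S_n(R_\pi)\le\frac{\lambda v}2-\frac\lambda2\|\bar\phi_{R_\pi}-\bar\phi_{\beta^*}\|^2+C\rho .
\]
Add \eqref{eq:event2} with $R=R_\pi$. The quadratic terms cancel, leaving
\[
U(R_\pi)\le\sqrt{\frac{2vL}n}+\frac{\lambda v}2+\frac u{n\lambda}+C\rho=\sqrt{\frac{2v}n}\big(\sqrt L+\sqrt u\big)+C\rho .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:tail}}]
Let $Q_\theta$ be the joint law of a uniform $\alpha$ and a sample from $P_{\theta,\alpha}$. For any event $\Omega$ and any $\theta_0,\theta_1\in(-1,1)$,
\begin{equation}\label{eq:change}
Q_{\theta_0}(\Omega)\ln\frac1{Q_{\theta_1}(\Omega)}-\ln2\le\mathrm{KL}(Q_{\theta_0}\,\|\,Q_{\theta_1})\le\frac{nv(\theta_1-\theta_0)^2}{2(1-\max\{|\theta_0|,|\theta_1|\})}.
\end{equation}
The first inequality follows from data processing. The second follows from $a\ln(a/b)-a+b\le(a-b)^2/(2\min\{a,b\})$.

(i) Fix $\delta\in(0,1/2]$ with $(1-\delta)^2>c$. Take $\theta_0$ as in Lemma \ref{lm:design}, and let
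\[
\theta_1=\theta_0+(1-\delta)\sqrt{2(u-1)/(nv)},\qquad\Omega=\{G_\alpha(\hat R)\le\delta v\}.
\]
By \eqref{eq:nogain}, $Q_{\theta_0}(\Omega)\ge1-m^{-\delta^2/2}/\delta\to1$, uniformly over predictors. Since $\theta_1\to0$, \eqref{eq:change} gives, for large $n$,
\[
\ln\frac1{Q_{\theta_1}(\Omega)}\le\frac{(1-\delta)(u-1)+\ln2}{Q_{\theta_0}(\Omega)}<u .
\]
Thus, for some $\alpha$, the event $\Omega$ has probability greater than $e^{-u}$ under $P_{\theta_1,\alpha}\in\cC$. On this event \eqref{eq:gain} gives $U(\hat R)\ge(1-\delta)\theta_1v$. Since $L_0\sim L\to\infty$, the right side is asymptotic to $(1-\delta)^2\sqrt{2v/n}\,(\sqrt L+\sqrt u)$. This proves (i).

(ii) Let $(\zeta_1,y)$ have density $1+\theta g_1$ with respect to its reference law in Design I, so that $v=1/3$. This time set $x_1=0$ and let all $p$ covariates equal $\zeta_1$. Inequality \eqref{eq:change} remains valid. There are only three rules $R_\beta$, given by the indices $\zeta_1$, $0$ and $-\zeta_1$. As in \eqref{eq:gain}, their success probabilities are $1/2+\theta v$, $1/2$ and $1/2-\theta v$.

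Fix $0<\delta<1-c$, and put $\theta_1=(1-\delta)\sqrt{2u/(nv)}$ and $\theta_0=-\delta\theta_1$. Let $\Omega$ be the event that the estimator selects $-\zeta_1$. Both sample criteria are unbiased with variance $O(1/n)$, and $\sqrt n|\theta_0|\to\infty$. So $Q_{\theta_0}(\Omega)\to1$. The right side of \eqref{eq:change} equals $(1-\delta^2)^2u(1+o(1))$, and hence $Q_{\theta_1}(\Omega)>e^{-u}$ for large $n$. Under $\theta_1$, the excess risk on $\Omega$ is $2\theta_1v=2(1-\delta)\sqrt{2u/(3n)}$. This proves (ii).
\end{proof}

\end{document}
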